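# How Many Pieces Can a Fusion Penalty Separate from a Smooth Trend? Order-Optimal Spatial Weights for Space-Factor-Guided Functional Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Space-factor-guided functional principal component analysis (SF-FPCA) writes the loadings of $p$ brain regions as a smooth function of location plus a piecewise constant matrix. It estimates the pieces with a convex fusion penalty weighted by inverse distance. The loss depends only on the sum of the two components, so the penalty alone decides how they are split. We ask how many pieces, of arbitrary shape, a set of weights fixed in advance is guaranteed to separate from the smooth component. For quasi-uniform sites in $[0,1]^d$ and a fixed smooth basis, the best possible number has order $\log p$, and we give explicit weights attaining this order. Among the powers $r^{-a}$ of distance, $a\ge0$, only $a=d+1$ separates an unbounded number of pieces. On a regular lattice that number is asymptotically $\log p/(d\log\log p)$. We also prove an error bound for estimated loadings. Finally, on mirror-symmetric sites and with a basis containing the linear functions, inverse-distance weights can never return the two hemispheres as the pieces.

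*Key words and phrases:* Fusion penalty; factor loadings; piecewise smoothness; exact recovery; Hilbert transform

## 1 Introduction

Brain measurements vary gradually within anatomical systems and abruptly between them. In a study of Alzheimer's disease, Wen, Li, Kong and Lin (2025) capture both kinds of variation by decomposing factor loadings into a smooth and a piecewise constant component. They estimate the pieces by penalizing all pairwise differences, with weights that decrease in the distance $r$ between regions of interest (ROIs), and they suggest the weight $1/r$.

Two features of this procedure are difficult to analyze. First, the pieces need not be contiguous: one fitted piece contains ventricles, the cerebellar vermis and both lateral occipital cortices. Second, any function in the smooth basis can be moved from one component to the other without changing the fit. The identifiability theorem of Wen et al. removes this ambiguity by a sparsity condition, which forces one piece to contain more than half of the ROIs. Their largest fitted piece contains 34 of 95. We therefore ask which weights make the correct split for every partition into $G$ pieces, and how large $G$ can be.

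Related work falls into three groups. Convex clustering uses the same penalty (Chi and Lange, 2015), and guarantees for nonuniform weights are given by Sun et al. (2021), Dunlap and Mourrat (2022) and Rosen and Xu (2026). These results have no unpenalized smooth component. Rank regression minimizes a weighted sum of pairwise residual differences (Jaeckel, 1972; Sievers, 1983), but treats the residuals as random errors. The closest work uses nonconvex criteria. Ma and Huang (2017) study grouped intercepts with covariates, note the lack of a rule for choosing convex fusion weights, and show that the oracle estimator is a local minimizer under concave penalties. Vinas and Amini (2023) recover arbitrary labels beneath a continuous trend whose local variation is small relative to the gaps between levels. They allow more general trends and more pieces than we do, but their recovery theorem concerns the global solution of a combinatorial problem.

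We show that a convex criterion with fixed weights separates all partitions into a small multiple of $\log p$ pieces, however large the trend, and that no weights improve on this order. To our knowledge, this is the first convex guarantee for the decomposition that is uniform over partitions with a growing number of pieces. In three dimensions the appropriate decay is $r^{-4}$, up to a logarithmic factor.

Several ideas in the proofs are borrowed. The separation criterion is a null space condition of the kind used in $\ell_1$ decoding (Candès and Tao, 2005). The kernel $r^{-d-1}$ is the borderline kernel of Bourgain et al. (2001). Charikar et al. (2007) showed that $1/\log p$ is the smallest possible order of the normalized cut norm of an acyclic digraph, and Guruswami et al. (2008) applied their example to orderings with few levels. Our upper bound is a close relative of the former result. We also use the method of rotations (Calderón and Zygmund, 1956) and standard arguments for triangular truncation (Kwapień and Pełczyński, 1970). The main new step compares pairs between pieces with pairs within pieces through a single energy, one scale at a time.

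Section 2 states the problem and the optimal order. Section 3 treats power weights and estimated loadings, Section 4 examines the weight $1/r$, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2 Model

Let $\mathbf s_1,\dots,\mathbf s_p\in\Omega=[0,1]^d$ be distinct sites and $r_{ij}=\|\mathbf s_i-\mathbf s_j\|$. The SF-FPCA model is
$$\mathbf X(t)=(\mathbf B+\mathbf M\boldsymbol\eta)\mathbf h(t)+\mathbf u(t).$$
Here $\mathbf h(t)$ contains $q$ factor processes and $\mathbf u(t)$ is noise. The $j$th row of $\mathbf M$ is $\mathbf M(\mathbf s_j)'$, where the $\tau$ components of $\mathbf M(\cdot)$ span a function space $\mathcal M$. The *pieces* of $\mathbf B=(\mathbf b_1,\dots,\mathbf b_p)'$ are its classes of equal rows.

For weights $w_{ij}\ge0$, put $R_w(\mathbf B)=\sum_{i<j}w_{ij}\|\mathbf b_i-\mathbf b_j\|$. Hold the factor trajectories fixed, with positive definite Gram matrix $\boldsymbol\Gamma$, and let $\mathbf y_j$ be the unpenalized least squares loading of ROI $j$. Updates (11) and (12) of Wen et al. are the two block minimizations of
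$$\sum_{j}\big\|\boldsymbol\Gamma^{1/2}\{\mathbf y_j-\mathbf b_j-\boldsymbol\eta'\mathbf M(\mathbf s_j)\}\big\|^2+\lambda_1\sum_j\|\mathbf b_j\|+\lambda_2R_w(\mathbf B).\tag{1}$$
We study minimizers $(\widehat{\mathbf B},\widehat{\boldsymbol\eta})$ of (1) with $\lambda_1\ge0$ and $\lambda_2>0$, before any normalization of $\widehat{\boldsymbol\eta}$.

**Definition.** The weights $w$ *separate* $\mathbf B$ if $R_w(\mathbf B+\mathbf F)>R_w(\mathbf B)$ for every $\mathbf F=\mathbf M\boldsymbol\eta$ whose rows are not all equal. The *capacity* $G^*(w)$ is the largest $G\in\{0,\dots,p\}$ such that $w$ separates every $\mathbf B$ with at most $G$ pieces.

Separation means that minimizing $R_w$ over all decompositions of the true loadings returns $\mathbf B$, up to a common shift of its rows. Conversely, call $\mathbf B$ *excluded* if $R_w(\mathbf B+\mathbf F)<R_w(\mathbf B)$ for some such $\mathbf F$. Excluded matrices form an open set, and when $\lambda_1=0$ the estimate $\widehat{\mathbf B}$ avoids this set for all data and all $\lambda_2$. For positive weights, each of our upper bounds exhibits an excluded matrix, so it cannot be overcome by observing more subjects.

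We impose two conditions.

**(C1)** For some $h>0$ and $\kappa\ge1$, we have $r_{ij}\ge h$ for $i\ne j$, and every point of $\Omega$ is within $\kappa h$ of a site.

**(C2)** $\mathcal M$ contains the constants and a nonconstant function. For some $\Lambda\ge1$, every $f\in\mathcal M$ is differentiable with $\operatorname{Lip}(\nabla f)\le\Lambda\|\nabla f\|_\infty$.

Condition (C1) is the usual quasi-uniformity and gives $p\asymp h^{-d}$. The inequality in (C2) holds for any fixed finite basis with Lipschitz gradients, such as polynomials or cubic splines. Unless stated otherwise, the positive constants $c,c_0,C,p_0$ and those implicit in $\asymp$ and $O(\cdot)$ depend only on $(d,\kappa,\Lambda)$. In particular they do not depend on $q$.

For $h\le\epsilon<1$, define the nonincreasing weight function
$$w_\epsilon(r)=\frac{1+\log_+(r/\epsilon)}{\max(r,\epsilon)^{d+1}}.\tag{2}$$

**Theorem 1.** *Assume (C1), (C2) and $p\ge p_0$.*

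*(a) Every choice of nonnegative weights has $G^*(w)<8\lceil\log_2p\rceil$.*

*(b) The weights $w_\epsilon(r_{ij})$ separate every $\mathbf B$ with at most $c_0\log(1/\epsilon)$ pieces.*

*Hence $\max_wG^*(w)\asymp\log p$, and $w_h$ attains this order.*

In (a) the weights need not be functions of distance. The sparsity term in (1) does not remove the obstruction, as shown in Supplementary Material C. The theorem also extends to growing spline bases.

**Corollary 1.** *Assume (C1), and let $\mathcal M$ be the tensor-product splines of degree $k\ge1$ with simple equispaced knots, the same on each axis. If $p/\tau$ is sufficiently large, then $\max_wG^*(w)\asymp\log(p/\tau)$. All constants depend only on $(d,\kappa,k)$.*

## 3 Estimation Procedure

### 3.1 Choosing the weights

**Theorem 2.** *Assume (C1), (C2) and $p\ge p_0$.*

*(a) If $w(r)=r^{-a}$ with $a\ge0$ and $a\ne d+1$, then $G^*(w)$ is bounded by a constant depending only on $(a,d,\kappa,\Lambda)$. If $w(r)=\exp(-r^2/\sigma^2)$ with $h\le\sigma\le1$, then $G^*(w)\le C$.*

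*(b) If $w(r)=r^{-d-1}$, then $G^*(w)\asymp\log p/\log\log p$.*

*(c) If $w(r)=r^{-d-1}$ and the sites are the centers of the $p=h^{-d}$ cells of a regular grid, then, as $p\to\infty$,*
$$G^*(w)=\{1+o(1)\}\frac{\log p}{d\log\log p}.$$

The following picture explains the exponent. Under $r^{-d-1}$, a smooth trend pays equally on each of about $\log(1/h)$ distance scales. On a typical scale, a fraction of at least about $1/G$ of the pairs lie within pieces, and these pairs resist the trend. Pairs between pieces may reward it, but their rewards cancel across scales and total at most about $\log G$. The capacity is reached when $\log(1/h)/G$ equals $\log G$. Any other power concentrates the penalty on a bounded range of scales, where a staircase can imitate the trend. The weights (2) gain the last factor $\log\log p$ by giving less relative weight to the finest scales.

### 3.2 Determining the pieces

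Let the true loadings be $\mathbf B^0+\mathbf M\boldsymbol\eta^0$. Loadings are estimated only up to an invertible $q\times q$ matrix. Such a matrix leaves the pieces unchanged, so the next result can be applied to whichever version is being estimated.

**Theorem 3.** *Assume (C1), (C2) and $p\ge p_0$. Use the weights (2) in (1), with $\lambda_1\le p\lambda_2$, and suppose $\mathbf B^0$ has at most $c_0\log(1/\epsilon)$ pieces. Put*
$$\delta=\max_j\|\mathbf y_j-\mathbf b_j^0-\boldsymbol\eta^{0\prime}\mathbf M(\mathbf s_j)\|+\lambda_2p\|\boldsymbol\Gamma^{-1}\|/\epsilon .$$
*Then every minimizer satisfies*
$$\max_{i,j}\|(\widehat{\mathbf b}_i-\widehat{\mathbf b}_j)-(\mathbf b_i^0-\mathbf b_j^0)\|\le C\delta/\epsilon .$$

Suppose distinct rows of $\mathbf B^0$ are at least $\Delta>2C\delta/\epsilon$ apart. Then $i$ and $j$ share a piece exactly when $\|\widehat{\mathbf b}_i-\widehat{\mathbf b}_j\|<\Delta/2$. For $G\le c_0\log(1/h)$ pieces one may take $\epsilon=e^{-G/c_0}$. The factor $C/\epsilon$ is then exponential in $G$ but free of $p$ and of the size of the trend.

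## 4 Analysis of the two hemispheres under inverse-distance weights

For the weight $1/r$, failure already occurs with two contiguous pieces. The next result needs neither (C1), (C2) nor large $p$.

**Proposition 1.** *Suppose the set of sites is symmetric about a hyperplane and is not contained in it, and $\mathcal M$ contains the signed distance to that hyperplane. Let $w(r)>0$ with $rw(r)$ nondecreasing, as for $w(r)=1/r$. Then, whatever the data, $\lambda_1$ and $\lambda_2$, no minimizer of (1) has $\widehat{\mathbf b}_j$ equal to one value on one open side and to a different value on the other.*

Each of the three large pieces reported by Wen et al. contains ROIs from both hemispheres. Actual ROI centers are only approximately symmetric, and we have not reanalyzed their data. In the symmetric idealization, however, the absence of a pure left–right split from the output is no evidence against such a split.

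## 5 Discussion

For quasi-uniform sites and a fixed smooth basis, we have found the largest order of the number of pieces that fixed fusion weights can separate, together with weights attaining it.

The positive results have unoptimized constants and give no numerical guarantee at $p=95$. Capacity is also a worst case over partitions. More pieces may be recoverable when they are known to be contiguous, or when the weights adapt to the data. Finally, we do not know whether $\max_wG^*(w)/\log p$ converges on the lattice.

## Supplementary Material

### A. Preliminaries

For $b\in\mathbb R^p$ and $f\in\mathcal M$, write $f_j=f(\mathbf s_j)$ and $\mu_{ij}=p^{-2}w_{ij}|f_i-f_j|$. The right derivative of $t\mapsto p^{-2}R_w(b-tf)$ at zero is
$$\begin{aligned}D_w(b,f)&=p^{-2}\sum_{i<j}w_{ij}\big\{|f_i-f_j|1(b_i=b_j)-(f_i-f_j)\operatorname{sgn}(b_i-b_j)\big\}\\&=\sum_{f_i>f_j}\mu_{ij}Z_{ij},\qquad Z_{ij}=1-2\cdot1(b_i>b_j).\end{aligned}\tag{3}$$
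If $D_w(b,f)<0$, then the matrix $(b,0,\dots,0)$ is excluded. Positive results also reduce to one column.

**Lemma 1.** *Let $\gamma>0$. Suppose $D_w(b,f)\ge\gamma\|\nabla f\|_\infty$ for all $f\in\mathcal M$ and all $b$ with at most $G$ values. If $\mathbf B$ has at most $G$ pieces, $F(\cdot)=\boldsymbol\eta'\mathbf M(\cdot)$ and $\mathbf F=\mathbf M\boldsymbol\eta$, then*
$$R_w(\mathbf B+\mathbf F)-R_w(\mathbf B)\ge\gamma p^2\operatorname{Lip}(F).$$

*Proof.* Let $\theta\sim N(0,\frac\pi2\mathbf I_q)$. Then $\mathbb E|\theta'v|=\|v\|$, so $R_w(\mathbf B)=\mathbb ER_w(\mathbf B\theta)$. The vector $\mathbf B\theta$ has at most $G$ values. By convexity, for any $x\neq y$,
$$R_w(\mathbf B\theta+\mathbf F\theta)-R_w(\mathbf B\theta)\ge p^2D_w(\mathbf B\theta,-\theta'F)\ge\gamma p^2\frac{|\theta'\{F(x)-F(y)\}|}{\|x-y\|}.$$
Take expectations and then the supremum over $x,y$. ∎

From now on normalize $\|\nabla f\|_\infty=1$, so that $|f_i-f_j|\le r_{ij}$. By (C1) and volume comparison, a ball of radius $\rho\ge h$ contains at most $Cp\rho^d$ sites. All upper bounds on sums over sites below follow by applying this count to dyadic shells. A ball of radius $\rho\ge2\kappa h$ inside $\Omega$ contains at least $cp\rho^d$ sites.

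There are constants $C_1,c_1$ such that
$$\#\{(i,j):\rho/4<f_i-f_j\le r_{ij}\le\rho\}\ge cp^2\rho^d\qquad(C_1h\le\rho\le c_1).\tag{4}$$
Indeed, by (C2) there are a unit vector $e$ and a ball of radius $2c_1$ in $\Omega$ on which $\|\nabla f-e\|\le1/8$. Take $\mathbf s_j$ in the concentric ball of radius $c_1$, and $\mathbf s_i$ within $\rho/8$ of $\mathbf s_j+\rho e/2$. Then $r_{ij}\le5\rho/8$ and $f_i-f_j\ge3\rho/8-5\rho/64>\rho/4$.

### B. Lower bounds on capacity

Only the order of the entries of $b$ matters in (3), so let $b_j\in\{0,\dots,G-1\}$. For $h\le\epsilon\le1$, let $D^{(\epsilon)}(b,f)$ denote (3) with $w(r)=r^{-d-1}1(r\ge\epsilon)$. All error terms below are uniform in $b$, $G$, $f$ and $\epsilon$.

**Passing to integrals.** Let $V_j$ be the Voronoi cell of $\mathbf s_j$ in $\Omega$. On $V_j$ set $b(x)=b_j$ and $\varrho(x)=1/(p|V_j|)$. By (C1), $\varrho_0\le\varrho\le\varrho_1$ for positive constants $\varrho_0,\varrho_1$. On the lattice we take $\varrho_0=\varrho_1=1$.

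Put $k(x,y)=\{f(x)-f(y)\}\|x-y\|^{-d-1}1(\|x-y\|\ge\epsilon)$. For $x\in V_i$ and $y\in V_j$, including $i=j$,
$$|k(x,y)-k(\mathbf s_i,\mathbf s_j)|\le C\epsilon(r_{ij}+\epsilon)^{-d-1}.$$
For $r_{ij}\le(4\kappa+2)\epsilon$ this follows from $|k|\le\epsilon^{-d}$, and otherwise from the mean value theorem. The right side sums to $O(p^2)$ over $(i,j)$. Hence
$$D^{(\epsilon)}=\frac12\iint_{\Omega^2}\Big[|k|\,1\{b(x)=b(y)\}-k\operatorname{sgn}\{b(x)-b(y)\}\Big]\varrho(x)\varrho(y)\,dx\,dy+O(1).$$

**Passing to lines.** Write $x=z+te$ and $y=z+ue$, with $e\in S^{d-1}$ and $z\perp e$. Polar coordinates give
$$dx\,dy=|t-u|^{d-1}dt\,du\,d\nu,\qquad d\nu=\tfrac12\,dz\,de.$$
The lines meeting $\Omega$ have finite $\nu$-measure. Fix one, and let $J=\{t:z+te\in\Omega\}$, an interval of length at most $\sqrt d$. On $J$ define
$$\phi(t)=f(z+te),\qquad\alpha=\varrho\,|\dot\phi|^{1/2},\qquad\chi=\operatorname{sgn}\dot\phi,\qquad T=\int_J|\dot\phi|,$$
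and set $\alpha=0$ outside $J$. Since $|\dot\phi|\le1$ and $\dot\phi$ is $\Lambda$-Lipschitz,
$$\frac{\phi(t)-\phi(u)}{t-u}=\chi(t)|\dot\phi(t)\dot\phi(u)|^{1/2}+O(|t-u|^{1/2}).$$
Because $|t-u|^{-1/2}$ is integrable on $J^2$, we obtain
$$D^{(\epsilon)}=\int(W_\epsilon-X_\epsilon)\,d\nu+O(1),\tag{5}$$
where
$$W_\epsilon=\frac12\iint_{|t-u|\ge\epsilon}\frac{\alpha(t)\alpha(u)1\{b(t)=b(u)\}}{|t-u|}\,dt\,du,$$
$$X_\epsilon=\frac12\iint_{|t-u|\ge\epsilon}\frac{\chi(t)\alpha(t)\alpha(u)\operatorname{sgn}\{b(t)-b(u)\}}{t-u}\,dt\,du.$$
Moreover, the ball used for (4) shows that
$$A_f:=\int T\,d\nu=\frac12\int_\Omega\int_{S^{d-1}}|e'\nabla f(x)|\,de\,dx\asymp1.$$

**An energy controlling both terms.** For $0<L\le1$, put
$$v_{g,L}(x)=\frac1L\int_x^{x+L}\alpha(t)1\{b(t)=g\}\,dt,\qquad E(L)=\sum_g\|v_{g,L}\|_2^2 .$$
Equivalently,
$$E(L)=L^{-2}\iint\alpha(t)\alpha(u)1\{b(t)=b(u)\}(L-|t-u|)_+\,dt\,du.\tag{6}$$

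**Lemma 2.** *For $0<\epsilon,L\le1$:*

*(i) $E(L)\ge(\varrho_0^2T-CL^{1/2})/G$.*

*(ii) $W_\epsilon\ge\int_\epsilon^1E(L)\,dL/L-C$.*

*(iii) $|X_\epsilon|\le\varrho_1^2T\log G+C$.*

*(iv) $|X_\epsilon|\le C_2\log\{2+GE(\epsilon)\}$ for a constant $C_2$.*

*Proof.* (i) By Cauchy–Schwarz, $GE(L)\ge\|\sum_gv_{g,L}\|_2^2$, which is (6) without the indicator. For $t,u\in J$ with $|t-u|\le L$,
$$\alpha(t)\alpha(u)\ge\varrho_0^2\{|\dot\phi(t)|-(\Lambda L)^{1/2}\}.$$
Discard those $t$ within $L$ of an endpoint of $J$. For each remaining $t$, the kernel $L^{-2}(L-|t-u|)_+$ integrates to one over $u\in J$.

(ii) The integral $\int_\epsilon^1L^{-3}(L-|z|)_+\,dL$ is at most $1/(2|z|)$ and at most $1/\epsilon$. Insert (6), using the first bound where $|t-u|\ge\epsilon$ and the second elsewhere.

(iii) Let $H_\epsilon(z)=z^{-1}1(|z|\ge\epsilon)$. Its Fourier transform has modulus $2|\int_{\epsilon|\xi|}^\infty y^{-1}\sin y\,dy|\le\pi$. Thus convolution with $H_\epsilon$ has norm at most $\pi$ on $L^2(\mathbb R)$.

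Let $\psi(\theta)=\pi^{-1}\sum_{n=1}^G\sin n\theta$, so that $\operatorname{sgn}n=-\mathrm i\int_{-\pi}^\pi e^{\mathrm in\theta}\psi(\theta)\,d\theta$ for $|n|\le G$. For $0<\theta\le\pi$,
$$\pi\psi(\theta)=\frac{\cos(\theta/2)-\cos\{(G+\frac12)\theta\}}{2\sin(\theta/2)}=\frac{1-\cos\{(G+\frac12)\theta\}}{\theta}+O(1).$$
Hence $\|\psi\|_1\le(2/\pi)\log G+C$. For each $\theta$, apply the convolution bound to the functions $\chi\alpha e^{\mathrm ib\theta}$ and $\alpha e^{-\mathrm ib\theta}$. This gives $|X_\epsilon|\le\frac\pi2\|\psi\|_1\|\alpha\|_2^2$, and $\|\alpha\|_2^2\le\varrho_1^2T\le C$.

(iv) Replace $H_\epsilon(z)$ by its average $\epsilon^{-2}\int_0^\epsilon\int_0^\epsilon H_\epsilon(z-x+y)\,dx\,dy$. The difference is at most $C\epsilon(|z|+\epsilon)^{-2}$, whose integral is $O(1)$. Therefore
$$X_\epsilon=\frac12\sum_{g,g'}\operatorname{sgn}(g-g')\langle\tilde v_g,H_\epsilon*v_{g'}\rangle+O(1).$$
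Here $v_g=v_{g,\epsilon}$, and $\tilde v_g$ is defined in the same way with $\chi\alpha$ in place of $\alpha$, so $|\tilde v_g|\le v_g$.

Two distinct labels lie in opposite halves of exactly one dyadic interval $I$ of integers, with $|I|=2^l$ and $1\le l\le\lceil\log_2G\rceil$. The sign is constant on each of the two products of halves. By the convolution bound, the terms belonging to $I$ total at most $2\pi\|v_I\|_2^2$ in absolute value, where $v_I=\sum_{g\in I}v_g$. Nonnegativity and Cauchy–Schwarz give
$$\sum_{|I|=2^l}\|v_I\|_2^2\le\min\{\|\alpha\|_2^2,\ 2^lE(\epsilon)\}.$$
Over the levels with $2^lE(\epsilon)\le1$, these bounds sum to at most 2. There are at most $C\log\{2+GE(\epsilon)\}$ other levels, and each contributes $O(1)$. ∎

**Proof of Theorem 1(b).** Put $K=\log(1/\epsilon)$ and assume $1\le G\le K$. For $r\le\sqrt d$,
$$w_\epsilon(r)=\int_\epsilon^1r^{-d-1}1(r\ge L)\frac{dL}L+O\{\max(r,\epsilon)^{-d-1}\}.$$
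Also $p^{-2}\sum_{i<j}r_{ij}\max(r_{ij},\epsilon)^{-d-1}\le CK$. Since (3) is linear in $w$,
$$D_{w_\epsilon}=\int_\epsilon^1D^{(L)}\frac{dL}L+O(K).$$

On a fixed line write $\mathcal E(y)=E(\epsilon e^y)$ for $0<y\le K$. Lemma 2(ii) and Fubini's theorem give
$$\int_\epsilon^1W_L\frac{dL}L\ge\int_0^Ky\,\mathcal E(y)\,dy-CK.$$
For $x\ge0$ and $\theta>0$, we have $2+x\le(2+1/\theta)(1+\theta x)$, so $\log(2+x)\le\theta x+\log(2+1/\theta)$. Apply this in Lemma 2(iv) with $\theta=y/(2C_2G)$:
$$\int_\epsilon^1|X_L|\frac{dL}L\le\frac12\int_0^Ky\,\mathcal E(y)\,dy+C_2\int_0^K\log\Big(2+\frac{2C_2G}y\Big)dy.$$
The last integral is $O(K)$ because $G\le K$. By Lemma 2(i),
$$\int_0^Ky\,\mathcal E(y)\,dy\ge\frac{\varrho_0^2TK^2}{2G}-CK.$$
Combining these bounds in (5) yields
$$D_{w_\epsilon}(b,f)\ge\frac{\varrho_0^2A_fK^2}{4G}-CK.$$
For a sufficiently small $c_0\le1$ and $G\le c_0K$, the right side is at least $2\sqrt d$. Lemma 1 now gives
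$$R_{w_\epsilon}(\mathbf B+\mathbf F)-R_{w_\epsilon}(\mathbf B)\ge2\sqrt d\,p^2\operatorname{Lip}(F),\tag{7}$$
which implies separation. ∎

**Lower bounds in Theorem 2(b,c).** By (5) and Lemma 2(i)–(iii),
$$D^{(\epsilon)}(b,f)\ge A_f\Big\{\frac{\varrho_0^2\log(1/\epsilon)}G-\varrho_1^2\log G\Big\}-C.\tag{8}$$
For $w(r)=r^{-d-1}$ we have $D_w=D^{(h)}$. Fix $0<\beta<(\varrho_0/\varrho_1)^2$. At $\epsilon=h$, the right side of (8) tends to infinity with $p$, uniformly over $G\le\beta\log(1/h)/\log\log(1/h)$. Apply Lemma 1. On the lattice any $\beta<1$ is allowed, and $\log(1/h)=d^{-1}\log p$. ∎

### C. Upper bounds on capacity

Write $\mu=\sum_{i<j}\mu_{ij}$. We choose $b$ at random and bound the mean of (3).

**Lemma 3.** *If some $f\in\mathcal M$ takes exactly $N\ge2$ values on the sites, then $G^*(w)<8\lceil\log_2N\rceil$ for all $w$.*

*Proof.* If $\mu=0$, then $\mathbf B=0$ is not separated. Assume $\mu>0$. Let $n=\lceil\log_2N\rceil$, and write the rank of $f_j$ among the distinct values, counted from zero, with $n$ binary digits.

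Choose $l$ uniformly from $\{1,\dots,n\}$. Give each binary prefix of length $l-1$ an independent uniform shift in $\{0,1,2,3\}$. The coarse label $x_j$ is the shift of the prefix of site $j$ plus its $l$th digit, modulo 4. Put $b_j=mx_j+z_j$, where the $z_j$ are independent and uniform on $\{0,\dots,m-1\}$.

Suppose $f_i>f_j$, and let $l^*$ be the first digit at which their ranks differ. Conditionally on $l$, there are three cases.

- If $l<l^*$, the coarse labels agree, and $Z_{ij}$ has mean $1/m$.
- If $l>l^*$, then $b_i$ and $b_j$ are independent and uniform, and the mean is $1/(4m)$.
- If $l=l^*$, then $b_i>b_j$ with probability $3/4$, and the mean is $-1/2$.

Thus
$$\mathbb EZ_{ij}<\frac1m-\frac1{2n}.\tag{9}$$
With $m=2n$, some $b$ with at most $8n$ values has $D_w(b,f)<0$. ∎

Theorem 1(a) follows, since (4) gives $2\le N\le p$.

**The sparsity term.** For positive weights and any fixed $\lambda_1,\lambda_2$, there is a matrix with at most $16n$ pieces such that no common shift of its rows can be $\widehat{\mathbf B}$. To see this, let $Q(b)=\min_x\sum_j|b_j-x|$. This is the sum of the $\lfloor p/2\rfloor$ largest entries minus the sum of the $\lfloor p/2\rfloor$ smallest.

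Take $m=4n$. With probability $1/2$ use the labels above, for which $Q(b-tf)\le Q(b)+tQ(f)$. Otherwise sort the sites by $f_j$, and give coarse labels 0 and 2 to the lower and upper halves and 1 to a middle site, if any. In this second case $\mathbb EZ_{ij}\le1/m$, and $Q(b-tf)=Q(b)-tQ(f)$ for small $t>0$. By (9), the expected right derivative of $\lambda_2R_w(b-tf)+\lambda_1Q(b-tf)$ at zero is negative. For some $b$, therefore, every common shift of $(b,0,\dots,0)$ can be improved in (1) without changing the fit.

**Lemma 4.** *Let $m\ge1$ be an integer and $\delta>0$. Let $\mu_{<\delta}$ be the part of $\mu$ from pairs with $|f_i-f_j|<\delta$. Some $b$ with at most $2m$ values satisfies*
$$D_w(b,f)\le\frac\mu{2m}+2\mu_{<\delta}-\sum_{i<j}\mu_{ij}\Big(1-\frac{2r_{ij}}{m\delta}\Big)_+ .$$

*Proof.* Let $U$ be uniform on $[0,m)$. Put $z_j=\lfloor f_j/\delta+U\rfloor$, and assign site $j$ to block $\lfloor z_j/m\rfloor$. Give each block an independent uniform shift in $\{0,\dots,2m-1\}$. Let $b_j$ be $z_j$ plus the shift of its block, modulo $2m$.

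Suppose $x=(f_i-f_j)/\delta\ge1$, and condition on $U$. If the blocks differ, $Z_{ij}$ has mean $1/(2m)$. If they agree, then $1\le z_i-z_j<m$ and the mean is $-1+(z_i-z_j)/m\le0$. The blocks agree with probability $(1-x/m)_+$, and $\mathbb E(z_i-z_j)=x$. Hence
$$\mathbb EZ_{ij}\le\frac1{2m}-\Big(1-\frac{2x}m\Big)_+ .$$
For $0<x<1$ the same bound holds after adding 2, because $Z_{ij}\le1$. Use $x\le r_{ij}/\delta$ and sum in (3). ∎

**Proof of Theorem 2(a).** Constants may now depend on $a$. Choose $\rho\in[C_1h,c_1]$ and $\theta\in(0,1]$ as follows.

- For $a<d+1$, take $\rho=c_1$ and $\theta=\min\{1,(d+1-a)/2\}$.
- For $a>d+1$, take $\rho=C_1h$ and $\theta=1$.
- For Gaussian weights, take the $\rho$ nearest to $\sigma$, so that $\rho\asymp\sigma$, and $\theta=1$.

Put $P=\rho^{d+1}w(\rho)$. In each case, summing over dyadic shells gives
$$\mu\le CP,\qquad\mu_{<\delta}\le p^{-2}\delta^\theta\sum_{i<j}w(r_{ij})r_{ij}^{1-\theta}\le CP(\delta/\rho)^\theta .$$
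By (4), pairs with $r_{ij}\le\rho$ contribute at least $cP$ to $\mu$. For $m\ge4\rho/\delta$, Lemma 4 therefore gives a $b$ with
$$D_w(b,f)\le P\{C/m+C(\delta/\rho)^\theta-c/2\}.$$
This is negative once $\delta/\rho$ is a small constant and $m$ is a large constant. ∎

**Upper bounds in Theorem 2(b,c).** Let $w(r)=r^{-d-1}$, $\delta=h$ and $mh\le c_1$. Let $S$ be the part of $\mu$ from pairs with $r_{ij}<mh$. Summing over shells gives $\mu_{<h}\le C$ and $\sum_{r_{ij}<mh}\mu_{ij}r_{ij}\le Cmh$. By Lemma 4, some $b$ with at most $2m$ values has
$$D_w(b,f)\le\mu/(2m)-S+C.\tag{10}$$

In general $\mu\le C\log p$. Applying (4) at $\rho=4^lC_1h$, $l=0,1,\dots$, gives disjoint sets of pairs, so $S\ge c\log m-C$. Hence (10) is negative when $m$ is a large constant multiple of $\log p/\log\log p$. This proves (b).

On the lattice,
$$D^{(\epsilon)}(0,f)=A_f\log(1/\epsilon)+O(1).$$
The lower bound is (8) with $G=1$. For the upper bound, $X_\epsilon=0$, and $2\alpha(t)\alpha(u)\le\alpha(t)^2+\alpha(u)^2$ gives $W_\epsilon\le T\log(\sqrt d/\epsilon)$. Since $\mu=D^{(h)}(0,f)$ and $S=\mu-D^{(mh)}(0,f)$, (10) becomes
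$$D_w(b,f)\le A_f\Big\{\frac{\log(1/h)}{2m}-\log m\Big\}+C.$$
For any fixed $\beta>1$, this is eventually negative when $2m\sim\beta\log(1/h)/\log\log(1/h)$. This proves (c). ∎

### D. Remaining proofs

**Proof of Corollary 1.** Let $\ell$ be the knot spacing, so that $(\ell/h)^d\asymp p/\tau$. Assign each site to one knot cell containing it, and rescale each cell to $\Omega$. When $\ell/h$ is large, the sites of a cell satisfy (C1) with parameters $h/\ell$ and $(1+2\sqrt d)\kappa$. Polynomials of degree at most $k$ in each variable satisfy (C2).

Use the weight $w_{h/\ell}(r_{ij}/\ell)$ within cells and zero between cells. If $G\le c_0\log(\ell/h)$, then (7) holds in every cell. A nonconstant spline is continuous, so it is nonconstant on some cell. Summing over cells proves separation.

For the upper bound, take $f$ to be a tensor-product B-spline. It is nonzero at no more than $Cp/\tau$ sites. It is nonconstant on the sites, because the preceding argument with $\mathbf B=0$ shows that its penalty is positive. Apply Lemma 3. ∎

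**Proof of Theorem 3.** For each $j$, $\sum_{i\ne j}w_\epsilon(r_{ij})\le Cp/\epsilon$. Optimality in $\mathbf b_j$ gives
$$2\|\boldsymbol\Gamma\{\mathbf y_j-\widehat{\mathbf b}_j-\widehat{\boldsymbol\eta}'\mathbf M(\mathbf s_j)\}\|\le\lambda_1+\lambda_2\sum_{i\ne j}w_\epsilon(r_{ij})\le C\lambda_2p/\epsilon .$$
Hence $\widehat{\mathbf B}=\mathbf B^0+\mathbf N+\mathbf F$, where $F(\cdot)=(\boldsymbol\eta^0-\widehat{\boldsymbol\eta})'\mathbf M(\cdot)$ and every row of $\mathbf N$ has norm at most $C\delta$.

The matrix $\mathbf B^0+\mathbf N+\mathbf 1F(\mathbf s_1)'$ gives the same fit after adjusting $\boldsymbol\eta$. Each of its rows is within $\sqrt d\operatorname{Lip}(F)$ of the corresponding row of $\widehat{\mathbf B}$. Comparing penalties and using $\lambda_1\le p\lambda_2$, we get
$$R_{w_\epsilon}(\mathbf B^0+\mathbf F)-R_{w_\epsilon}(\mathbf B^0)\le2R_{w_\epsilon}(\mathbf N)+\sqrt d\,p^2\operatorname{Lip}(F).$$
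Since $R_{w_\epsilon}(\mathbf N)\le Cp^2\delta/\epsilon$, (7) gives $\operatorname{Lip}(F)\le C\delta/\epsilon$. The claim follows from $\widehat{\mathbf B}-\mathbf B^0=\mathbf N+\mathbf F$. ∎

**Proof of Proposition 1.** Let $x_j$ be the signed distance of site $j$ to the hyperplane, and let $j^*$ be its mirror image. Suppose a minimizer takes values $\boldsymbol\beta_+\ne\boldsymbol\beta_-$ on the two sides. Put $\mathbf v=(\boldsymbol\beta_+-\boldsymbol\beta_-)/\|\boldsymbol\beta_+-\boldsymbol\beta_-\|$. Replace $\widehat{\mathbf b}_j$ by $\widehat{\mathbf b}_j-tx_j\mathbf v$, and adjust $\widehat{\boldsymbol\eta}$ to preserve the fit.

For small $t>0$, the two values of each mirror pair move toward each other by equal amounts. By convexity, the sum of their distances to any fixed vector does not increase. This covers the sparsity term and all fusion terms involving a site on the hyperplane. The remaining fusion terms have right derivative
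$$\sum_{i,j:\ x_i,x_j>0}\big\{w(r_{ij})|x_i-x_j|-w(r_{ij^*})(x_i+x_j)\big\},$$
where the first product is read as zero when $i=j$.

Let $\rho$ be the distance between the projections of $\mathbf s_i$ and $\mathbf s_j$ onto the hyperplane. With $r=(y^2+\rho^2)^{1/2}$, the function $y\mapsto yw(r)=(y/r)\cdot rw(r)$ is nondecreasing for $y>0$. Since $|x_i-x_j|<x_i+x_j$, every summand is nonpositive, and those with $i=j$ are negative. This contradicts minimality. ∎

## References

Bourgain, J., Brezis, H., and Mironescu, P. (2001). Another look at Sobolev spaces. In *Optimal Control and Partial Differential Equations*, 439–455. IOS Press.

Calderón, A. P. and Zygmund, A. (1956). On singular integrals. *Am. J. Math.*, 78:289–309.

Candès, E. J. and Tao, T. (2005). Decoding by linear programming. *IEEE Trans. Inf. Theory*, 51(12):4203–4215.

Charikar, M., Makarychev, K., and Makarychev, Y. (2007). On the advantage over random for maximum acyclic subgraph. In *Proc. 48th FOCS*.

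Chi, E. C. and Lange, K. (2015). Splitting methods for convex clustering. *J. Comput. Graph. Stat.*, 24(4):994–1013.

Dunlap, A. and Mourrat, J.-C. (2022). Local versions of sum-of-norms clustering. *SIAM J. Math. Data Sci.*, 4(4):1250–1271.

Guruswami, V., Manokaran, R., and Raghavendra, P. (2008). Beating the random ordering is hard: Inapproximability of maximum acyclic subgraph. In *Proc. 49th FOCS*.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Ann. Math. Stat.*, 43(5):1449–1458.

Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.*, 34:43–68.

Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. *J. Am. Stat. Assoc.*, 112(517):410–423.

Rosen, S. and Xu, J. (2026). Affinity graph connectivity in convex clustering. *arXiv:2605.24673*.

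Sievers, G. L. (1983). A weighted dispersion function for estimation in linear models. *Commun. Stat. Theory Methods*, 12(10):1161–1179.

Sun, D., Toh, K.-C., and Yuan, Y. (2021). Convex clustering: Model, theoretical guarantee and efficient algorithm. *J. Mach. Learn. Res.*, 22(9):1–32.

Vinas, L. and Amini, A. A. (2023). Step and smooth decompositions as topological clustering. *arXiv:2311.05756*.

Wen, S., Li, Y., Kong, D., and Lin, H. (2025). Prediction of cognitive function via brain region volumes with applications to Alzheimer's disease based on space-factor-guided functional principal component analysis. Manuscript dated March 16, 2025.
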